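# Decoding Graphs with Forbidden Subgraphs: An Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained to predict graphs is useful only if its scores can be decoded. For hereditary graph properties, Vembu (2009) gave a decoder whose guarantee deteriorates with the number of vertices, and asked for better guarantees. We prove two results on how much improvement is possible:

(i) Suppose that the property is defined by finitely many forbidden subgraphs. If one of them is a forest, or none is bipartite, a constant approximation ratio is achievable. In every other case, every constant ratio is NP-hard, and a ratio of $2^{(\log N)^c}$ on $N$ vertices, for some $c>0$, would put NP in quasi-polynomial time.

(ii) Suppose that the property is arbitrary and is given by a membership test and a uniform sampler. Then the optimal ratio is $N^{2/3}$, up to logarithmic factors.

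The first is our main result. We obtain it by showing that a large $K_{t,t}$-free subgraph is hard to find even when a much larger subgraph of high girth is promised to exist.

## Notational Conventions

- $[n]=\{1,\dots,n\}$, and logarithms have base 2.
- $\Sigma$ is the set of unordered pairs from $[N]$. A graph on $[N]$ is identified with its edge set $y\subseteq\Sigma$.
- A non-empty space $\mathcal Y\subseteq2^\Sigma$ is *hereditary* if it is closed under deleting edges and permuting vertices.
- Subgraphs need not be induced. Forbidden graphs have at least one edge and no isolated vertices.
- QP is deterministic time $2^{(\log n)^{O(1)}}$.

## 1 Introduction

Structured prediction consists of learning a scoring function and then finding an output of high score. Vembu (2009) showed that the first step can be efficient even when the second is NP-hard. His training methods rest on one of two assumptions. The *counting assumption* supplies the size of the output space and the first two moments of its features. The *sampling assumption* supplies uniformly random outputs.

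The second step remains. For hereditary graph properties, the thesis adapts an algorithm of Halldórsson (2000) that recovers a fraction $\log|\Sigma|/|\Sigma|$ of the optimal score. Its final chapter calls for stronger guarantees.

### 1.1 Goals and Contributions

**A dichotomy for forbidden subgraphs.** We determine exactly which finite lists of forbidden subgraphs allow a constant ratio. One reduction covers all the hard lists. When every forbidden bipartite graph has a cycle of length four or six, as for $K_{3,3}$ or the cube, we strengthen the bound to NP-hardness within $2^{(\log N)^{1-\epsilon}}$.

**The value of the two assumptions.** For the hard lists, neither assumption restores a constant ratio. For general hereditary properties, we find the optimal exponent under the sampling assumption.

### 1.2 Outline

Section 2 states the dichotomy and gives the algorithms. Section 3 reduces hardness to the existence of certain finite groups, which Section 4 constructs. Section 5 studies the two assumptions.

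### 1.3 Bibliographical Notes

Yannakakis (1978) began the systematic study of edge deletion. Finding a largest $H$-free subgraph is NP-hard when $H$ is not bipartite (Alon et al., 2009), when it is a forest other than a star forest (Gishboliner et al., 2023), and whenever it contains a cycle (Gishboliner and Honest, 2026). These results do not rule out constant ratios. Kortsarz et al. (2010) gave polynomial ratios for forbidden even cycles. For vertex deletion, Lund and Yannakakis (1993) proved a general inapproximability theorem. Our dichotomy is an edge counterpart for finite lists, and we know of no earlier classification of this kind.

We borrow the views of Feige et al. (1996). Crossing partitions were used to express disagreement by Hazan et al. (2006). Otto (2012) constructed finite groups without short coset cycles by induction over sets of generators. We need a related property together with a strong size bound, and obtain both from nilpotent algebras in the manner of Magnus (1935).

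## 2 Approximate Decoding

### 2.1 Preliminaries

With edge indicators as output features, a model and a test input determine rational weights $w$ on $\Sigma$. Decoding means maximising $w(y)=\sum_{e\in y}w_e$ over $\mathcal Y$. Call the maximum OPT. An output $\hat y\in\mathcal Y$ has *ratio* $\rho$ if $w(\hat y)\ge\mathrm{OPT}/\rho$. It has *$z$-approximation factor* $\nu$ (Hassin and Khuller, 2001) if
$$w(\hat y)\ge(1-\nu)\,\mathrm{OPT}+\nu\min_{y\in\mathcal Y}w(y).$$
The minimum is at most zero, and equals zero for non-negative weights. Hence every result below about ratio $\rho$ also holds for the factor $\nu=1-1/\rho$, the measure used by Vembu (2009).

**Theorem 2.1.** *Fix a finite family $\mathcal F$ of graphs, and let $\mathcal Y$ consist of the $\mathcal F$-free graphs on $[N]$.*

*(a) If $\mathcal F$ contains a forest or contains no bipartite graph, there is a polynomial time decoder with constant ratio.*

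*(b) Otherwise, decoding with any constant ratio is NP-hard. Moreover, for some $c=c(\mathcal F)>0$, no polynomial time decoder has ratio $2^{(\log N)^c}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(c) If, in case (b), every bipartite member of $\mathcal F$ contains $C_4$ or $C_6$, then ratio $2^{(\log N)^{1-\epsilon}}$ is NP-hard for every $\epsilon>0$.*

*The lower bounds hold for weights in $\{0,1\}$.*

### 2.2 The Tractable Cases

We use the following *star-and-matching routine*. For each $r$, compute a heaviest star and a heaviest matching with exactly $r$ edges, and return the best feasible candidate. This takes polynomial time. Feasibility depends only on the isomorphism type, so the result weighs at least as much as every feasible star or matching.

*Proof of Theorem 2.1(a).* If no member of $\mathcal F$ is bipartite, a greedy cut of the positive edges is feasible and has ratio 2.

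Suppose that $\mathcal F$ contains a forest, and let $h$ be the largest order of a member. A graph of minimum degree at least $h$ contains every forest on at most $h$ vertices. An optimal graph is therefore $h$-degenerate, and so splits into $h$ forests and then into $2h$ star forests. One of these, $S$, has weight at least $\mathrm{OPT}/(2h)$.

If the union of $h$ disjoint copies of $K_{1,h}$ is $\mathcal F$-free, then every star forest is $\mathcal F$-free. Split a maximum weight forest into two star forests and return the heavier, which weighs at least $w(S)/2$.

Otherwise, $S$ has fewer than $h$ components with at least $h$ edges, and its other edges split into $h$ matchings. The routine then returns weight at least $w(S)/(2h)$. ∎

## 3 Hardness Results

Fix $g,t\ge2$. In the problem $\mathrm{Gap}(g,t,\rho)$ we are given a bipartite graph $G$ on $N$ vertices and a number $M$, and must distinguish two cases:

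- **Yes:** $G$ has a subgraph with $M$ edges and girth greater than $2g$.
- **No:** every $K_{t,t}$-free subgraph of $G$ has fewer than $M/\rho$ edges.

**Theorem 3.1.** *$\mathrm{Gap}(g,t,\rho)$ is NP-hard for every constant $\rho$. For some $c=c(g,t)>0$, it is NP-hard under quasi-polynomial reductions with $\rho=2^{(\log N)^c}$.*

**Theorem 3.2.** *$\mathrm{Gap}(3,t,2^{(\log N)^{1-\epsilon}})$ is NP-hard for every $\epsilon>0$.*

These theorems imply the rest of Theorem 2.1. In case (b), take $g$ and $t$ to be the largest order of a member of $\mathcal F$. Every member has a cycle, so graphs of girth greater than $2g$ are $\mathcal F$-free. Some member is bipartite, so $\mathcal F$-free graphs are $K_{t,t}$-free. A decoder of ratio $\rho$, applied to the indicator of $G$, therefore solves the gap problem. In case (c), $g=3$ suffices because $G$ is bipartite.

### 3.1 Views and Clashes

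A constraint system is *$\delta$-sound* if no assignment satisfies more than a fraction $\delta$ of its constraints. An NP instance of size $n$ can be reduced in polynomial time to distinguishing satisfiable systems from $\delta$-sound ones in each of the following settings.

- **(P1)** $\delta>0$ is any constant, constraints have two variables, and the alphabet has constant size $R=R(\delta)\ge2$ (Arora et al., 1998; Raz, 1998).
- **(P2)** $\delta=2^{-(\log n)^{1-\epsilon}}$ for any fixed $\epsilon>0$, constraints have a constant number of variables, and the alphabet has polynomial size (Dinur et al., 2011; see Dinur et al., 2015, Theorem 1.5).

We may assume that there are $m\ge2$ constraints, each satisfiable on its own. Add to each constraint a private variable whose value must be 1. List the variables of each constraint in $k$ *slots*.

A *view* is a pair $u=(\xi(u),\alpha(u))$ consisting of $k$ variables and $k$ values. The views of a system pair the variables of a constraint with a satisfying assignment to them.

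- Views $u,u'$ are *compatible* if $\xi_j(u)=\xi_j(u')$ implies $\alpha_j(u)=\alpha_j(u')$ for every $j$.
- A *clash* is a set of $t$ views that have, in some slot, the same variable and pairwise distinct values.

Note that distinct compatible views have different $\xi$.

**Lemma 3.3.** *A satisfiable system has $m$ pairwise compatible views. In a $\delta$-sound system, a clash-free set of views has size at most $(kt)^k\delta m$.*

*Proof.* For the first claim, restrict a satisfying assignment to each constraint.

A clash-free set gives each variable fewer than $kt$ values. Choose one of these uniformly and independently for each variable that occurs. Each view in the set agrees with the resulting assignment with probability at least $(kt)^{-k}$. Distinct agreeing views belong to distinct satisfied constraints, of which there are at most $\delta m$. ∎

### 3.2 Coset Graphs

Let $U$ be a set of views and put $Q=t|U|^{t+1}$. A *realisation* of $U$ is a finite group $\Gamma$ with subgroups $L_u$, $u\in U$, satisfying two conditions:

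- **(R1)** For every clash, the intersection of its $t$ subgroups has at least $Q$ elements.
- **(R2)** Let $2\le\ell\le g$, and let $u_1,\dots,u_\ell$ be pairwise compatible with $u_i\ne u_{i+1}$ for $i<\ell$. Then $\gamma_1\cdots\gamma_\ell\ne1$ whenever $\gamma_i\in L_{u_i}\setminus\{1\}$.

Its *coset graph* $G$ has *points* $\gamma\in\Gamma$ on one side and *lines* $(u,\gamma L_u)$ on the other. Each line is joined to the points of its coset. Thus $N\le(|U|+1)|\Gamma|$.

**Lemma 3.4.** *If $U$ has $m'$ pairwise compatible views, then $G$ has a subgraph with $m'|\Gamma|$ edges and girth greater than $2g$. If all clash-free subsets of $U$ have size at most $s$, then all $K_{t,t}$-free subgraphs of $G$ have fewer than $(s+1)|\Gamma|$ edges.*

*Proof.* For the first claim, keep the lines of the compatible views. Consecutive lines on a cycle share a point, so they have different views. If the points of the cycle are $p_0,\dots,p_\ell=p_0$, the non-identity elements $p_{i-1}^{-1}p_i$ have product 1. By (R2), $\ell>g$.

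Now let $y$ be a $K_{t,t}$-free subgraph. Let $W_\gamma$ be the set of views of the lines adjacent to $\gamma$ in $y$. Fix a clash, and let $B$ be the intersection of its subgroups. All points of a left coset of $B$ lie on the same $t$ lines of these views. Hence at most $t-1$ of them have the clash inside $W_\gamma$.

Summing over cosets and clashes, at most $|U|^t(t-1)|\Gamma|/Q<|\Gamma|/|U|$ points have any clash inside $W_\gamma$. These points carry fewer than $|\Gamma|$ edges. Every other point has degree at most $s$. ∎

### 3.3 Arbitrary Girth

The next proposition is proved in Section 4.

**Proposition 3.5.** *For $g,R\ge2$ there is a constant $C$ such that the following holds for all $k$ and all primes $q\ge C$. In time $q^{(2k)^C}$ one can construct a group $\Gamma$ of order at most $q^{(2k)^C}$, with subgroups $L_u$ for $u\in\mathbb F_q^k\times[R]^k$, such that (R2) holds and the subgroups of every clash share at least $q$ elements.*

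*Proof of Theorem 3.1.* Apply (P1) with $\delta=(3t)^{-3}/2$. Let $U_0$ be the resulting set of views, which have three slots. Let $U=U_0^r$, whose elements we regard as views with $k=3r$ slots.

If the system is satisfiable, $U$ has $m^r$ pairwise compatible views. Suppose that it is $\delta$-sound. Each of the $r$ projections of a clash-free subset of $U$ is clash-free. By Lemma 3.3, the subset has size at most $(m/2)^r$.

Choose a prime $q=n^{O(r)}$ exceeding $C$, $Q$ and the number of variables, and identify the variables with distinct elements of $\mathbb F_q$. Proposition 3.5 gives a realisation of $U$. By Lemma 3.4, its coset graph is a gap instance with $M=m^r|\Gamma|$ and $\rho=2^{r-1}$.

Its size and construction time are $2^{O(r^{C+1}\log n)}$, which is polynomial for constant $r$. For $r=\lceil\log n\rceil$ and large $n$, we have $\log N\le(\log n)^{C+3}$ and $\rho\ge n/2$. We may therefore take $c=1/(C+4)$. ∎

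### 3.4 Girth Eight

For $g=3$, an abelian group of polynomial size suffices.

We use greedy codes. If an alphabet has size $P$ with $P^\eta\ge4$, there are $2^K$ words of length $K$ that pairwise agree in at most $\eta K$ coordinates. Indeed, each chosen word excludes at most $2^KP^{(1-\eta)K}\le P^K/2^K$ words. The construction takes time $P^{O(K)}$.

*Proof of Theorem 3.2.* Let $U$ be the views from (P2), applied with $\epsilon/2$. Define the constants
$$P=4^{t^2},\qquad \theta=k\,3^{P+1},\qquad \eta=\frac1{24(k+1)\theta},$$
and fix a prime $p$ with $p^\eta\ge4$. In particular, $p\ge2^8$. Choose $K=O(\log n)$ such that $2^K$ exceeds both $Q$ and the total number of views, variables and values.

Encode the values by a map $\varphi$ into $[P]^K$ with pairwise agreement at most $K/t^2$. Encode the views and variables by a map $\chi$ into $\mathbb F_p^K$ with pairwise agreement at most $\eta K$.

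Let $E=(\mathbb F_p^3)^{\otimes(P+1)}$, with factors numbered $0,\dots,P$. Write $\langle x\rangle$ for the span of $(1,x,x^2)$. For $j\in[k]$ and $i\in[K]$, let $E_{u,j,i}\subseteq E$ be the tensor product that has

- $\langle\chi_i(\xi_j(u))\rangle$ in factor 0,
- $\langle\chi_i(u)\rangle$ in factor $\varphi_i(\alpha_j(u))$, and
- $\mathbb F_p^3$ in all other factors.

Put $V=(E^k)^K$ and $V_u=\bigoplus_{j,i}E_{u,j,i}\subseteq V$.

Call a vector of $V$ *sparse* if at most $K/(8\theta)$ of its $K$ coordinates are non-zero. There are at most $2^Kp^{K/8}\le p^{K/4}$ sparse vectors. Greedily choose a maximal subspace $\Gamma$ with no non-zero sparse vector. By maximality, every coset of $\Gamma$ contains a sparse vector, so $\Gamma$ has codimension at most $K/4$. Set $L_u=V_u\cap\Gamma$. All of this takes polynomial time.

*Condition (R1).* Consider a clash in slot $j$. For at least $K/2$ coordinates $i$, the map $\varphi_i$ separates all $t$ values. At each such coordinate, the $t$ spaces $E_{u,j,i}$ share a non-zero tensor. Hence the subgroups $L_u$ share at least $p^{K/4}\ge Q$ elements.

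*Condition (R2).* Take at most three distinct, pairwise compatible views, and vectors $x_u\in L_u$ with sum zero. Outside at most $3(k+1)\eta K=K/(8\theta)$ coordinates, $\chi_i$ separates these views and also their distinct variables in each slot.

At a separating coordinate $i$, the spaces $E_{u,j,i}$ are linearly independent for each $j$. To see this, recall that any three distinct lines $\langle x\rangle$ are independent. Factor 0 separates views with different variables in slot $j$. Views with the same variable have the same value, and the factor assigned to that value separates them.

Thus every $x_u$ is sparse, and hence zero. Since $u_2$ occurs only once in a sequence as in (R2) with $\ell\le3$, the condition follows.

In the sound case, $s=(kt)^k\delta m$ is at least 1, because a single view is clash-free. Lemma 3.4 therefore gives a gap of at least $1/(2(kt)^k\delta)$. As $N\le n^{O(1)}$, this exceeds $2^{(\log N)^{1-\epsilon}}$ for large $n$. ∎

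### 3.5 Summary

Hardness follows once clashing views have a large common subgroup and compatible views satisfy no short relation. Abelian groups cannot go beyond $g=3$, since commutators produce cycles of length eight.

## 4 Construction of the Groups

We now prove Proposition 3.5. The group will be $1+A^+$ for a nilpotent algebra $A^+$ generated by tuples of clashing views. We make a product vanish when many consecutive factors share a view, and make it vanish sooner when they share more views. We then show that short products across compatible views survive.

### 4.1 Letters and Tests

Put $\mathcal U=\mathbb F_q^k\times[R]^k$ and
$$c_h=g^{R+1-h}\quad(h\in[R]),\qquad D=g^{R+1},\qquad D'=RD^2+2.$$
Assume that $q>DR(D+D')$.

A *letter* is a tuple $z=(j;v_1,\dots,v_R)$ with $j\in[k]$, $v_a\in\mathcal U$ and $\alpha_j(v_a)=a$. We call $j$ its *slot* and $v_a$ its *member in position $a$*. The letter is *aligned* if all its members have the same $\xi_j$. Every clash extends to an aligned letter. Let $Z$ be the set of all letters, and $Z_u$ the set of aligned letters that have $u$ as a member.

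A word over $Z$ is *forbidden* if, for some $h\in[R]$, it contains $c_h$ consecutive letters with at least $h$ members in common.

Let $P_j$ be the space of functions $\mathcal U\to\mathbb F_q$ spanned by the products $\mu(\xi)\beta(\alpha)$ in which

- $\mu$ is a monomial of degree at most $D'$ in $\xi_j$ and total degree at most $D$ in the other coordinates, and
- $\beta$ depends on at most $D$ coordinates of $\alpha$.

**Definition 4.1.** A *test* of length $d$, where $0\le d\le D$, is a function $f:Z^d\to\mathbb F_q$ with two properties:

- **(T1)** For each fixed sequence of slots $j_1,\dots,j_d$, it is a linear combination of products $\prod_{p\in[d],\,a\in[R]}\phi_{p,a}(v_{p,a})$. Here $v_{p,a}$ is the member in position $a$ of letter $p$, and $\phi_{p,a}\in P_{j_p}$.
- **(T2)** It vanishes on forbidden words.

Extend each test by zero to words of other lengths, and linearly to the free associative algebra $\mathbb F_q\langle Z\rangle$. Let $I$ be the common kernel of all tests. Fixing the first or last letter of a test gives another test, so $I$ is a graded two-sided ideal. Define
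$$A=\mathbb F_q\langle Z\rangle/I.$$

Let $A^+$ be the span in $A$ of all non-empty words, and $A_u$ the span of the non-empty words over $Z_u$. Both are closed under multiplication. Both are nilpotent, because words longer than $D$ vanish. Consequently,
$$\Gamma=1+A^+\qquad\text{and}\qquad L_u=1+A_u$$
are groups.

Each $P_j$ has dimension $(2k)^{O(1)}$, with constants depending on $g$ and $R$. The same then holds for the span of all tests, and hence for $A$. There are $q^{O(k)}$ words of length at most $D$, so linear algebra computes $A$ and all the $A_u$ in time $q^{O(k)}$. This gives the size and time bounds of the proposition.

Since every $c_h\ge2$, the constant 1 is a test of length one, and so every letter is non-zero in $A$. If an aligned letter $z$ contains a clash, the $q$ elements $1+\lambda z$, $\lambda\in\mathbb F_q$, lie in all the subgroups of that clash. It remains to prove (R2).

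### 4.2 Two Auxiliary Lemmas

The first lemma leaves room to multiply a test by further factors.

**Lemma 4.2.** *Let $x$ be a linear combination of words in $Z_u^d$ that is non-zero in $A$. Then $d<c_1$. Moreover, some test $f$ with $f(x)\ne0$ has a representation (T1) of total degree at most $D'-2$ in the $\xi$-coordinates.*

*Proof.* Words over $Z_u$ of length at least $c_1$ are forbidden, so $d<c_1$.

Choose a test $f$ with $f(x)\ne0$. The spaces $P_j$ are unchanged if we form their monomials from the centred coordinates $\xi-\xi(u)$. Write $f=\sum_ef_e$, where $f_e$ collects the products of total degree $e$ in these coordinates. Each $f_e$ satisfies (T1), and $e\le DR(D+D')<q$.

For $\lambda\in\mathbb F_q$, let $T_\lambda$ act on a word by replacing every member $(\xi,\alpha)$ with $(\xi(u)+\lambda(\xi-\xi(u)),\alpha)$. Members of one letter have different $\alpha$, so they remain distinct. Hence $T_\lambda$ maps forbidden words to forbidden words. For a forbidden word $\omega$, we get
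$$0=f(T_\lambda\omega)=\sum_e\lambda^ef_e(\omega)\qquad\text{for all }\lambda\in\mathbb F_q.$$
All coefficients of this polynomial vanish, so every $f_e$ is a test.

Choose $e$ with $f_e(x)\ne0$. In a letter of $Z_u$ with slot $j$, the $j$-th centred coordinate of every member is zero. A product that does not vanish on $Z_u^d$ therefore has degree at most $D$ in each member. Thus $e\le dRD\le D'-2$. ∎

For a letter $z$ with slot $j$, write $z[u]$ for its member in position $\alpha_j(u)$. If $u$ is a member of $z$, then $z[u]=u$.

**Lemma 4.3.** *For each slot $j$ and distinct compatible views $u,u'$, there is an affine function $\sigma=\sigma_{j,u,u'}$ of a single $\xi$-coordinate such that*
$$\sigma(u)=1\qquad\text{and}\qquad\sigma(z[u])=0\ \text{ for every } z\in Z_{u'}\text{ with slot }j.$$
*If $\alpha_j(u)\ne\alpha_j(u')$, that coordinate is $\xi_j$.*

*Proof.* Take $\kappa=j$ if $\xi_j(u)\ne\xi_j(u')$. Otherwise take any $\kappa$ with $\xi_\kappa(u)\ne\xi_\kappa(u')$. Set
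$$\sigma(v)=\frac{\xi_\kappa(v)-\xi_\kappa(u')}{\xi_\kappa(u)-\xi_\kappa(u')}.$$
In the first case, $\sigma(z[u])=0$ because $z$ is aligned. In the second, compatibility gives $\alpha_j(u)=\alpha_j(u')$, so $z[u]=u'$. ∎

### 4.3 Absence of Short Relations

Let $u_1,\dots,u_\ell$ be as in (R2), and let $1+b_i\in L_{u_i}\setminus\{1\}$. Represent $b_i$ by a linear combination of non-empty words over $Z_{u_i}$. Choose a homogeneous part $x_i$, of length $d_i$, that is non-zero in $A$. Let $f_i$ be the test given by Lemma 4.2 for $x_i$. Then $d=\sum_i d_i<gc_1=D$.

We construct a test of length $d$ that does not vanish on $\prod_i(1+b_i)-1$.

Divide a word of length $d$ into consecutive *blocks* of lengths $d_1,\dots,d_\ell$. In a letter $z$ of block $i$, call the member $z[u_i]$ *marked*. To *retract* block $i$ is to replace each of its marked members by $u_i$. The result is again a word over $Z$. Define $f=F_1F_2F_3F_4$ as follows.

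1. $F_1$ is the product over $i$ of $f_i$ evaluated on the retracted block $i$.
2. $F_2$ is 1 if, for every $i$, every marked member $v$ of block $i$ satisfies $\alpha_j(v)=\alpha_j(u_i)$ for all slots $j$ occurring in the word. Otherwise it is 0.
3. $F_3$ has a factor $\sigma_{j,u_i,u'}(z[u_i])$ for every block $i$, every letter $z$ of that block, and every $u'\in\{u_1,\dots,u_\ell\}\setminus\{u_i\}$. Here $j$ is the slot of $z$.
4. $F_4$ has a factor for every ordered pair $(z,z')$ of adjacent letters lying in different blocks $i,i'$. If $j'$ is the slot of $z'$, the factor is
$$\sigma_{j',u_i,u_{i'}}(z[u_i])-\sigma_{j',u_i,u_{i'}}(z'[u_i]).$$

**Lemma 4.4.** *The function $f$ is a test.*

*Proof.* For (T1), fix the slots. This also fixes the marked positions.

A marked member does not occur in $F_1$. It enters $F_2$ through at most $D$ coordinates of $\alpha$. It has degree at most $g-1$ in $F_3$ and at most 4 in $F_4$. This is allowed, since $g+3\le D$.

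An unmarked member occurs only in $F_1$ and, in the role of $z'[u_i]$, in at most two factors of $F_4$. In such a factor $\alpha_{j'}(u_i)\ne\alpha_{j'}(u_{i'})$, as the member would otherwise be marked. By Lemma 4.3, the factor uses only $\xi_{j'}$, where $j'$ is the slot of the member's own letter. Lemma 4.2 leaves two degrees to spare in this coordinate. This proves (T1).

For (T2), suppose that $f(\omega)\ne0$ and that $\omega$ has a run of $c_h$ consecutive letters sharing a set $S$ of $h$ members.

*Case 1: some $v\in S$ is marked in a letter of the run, say in block $i$.* Since $F_2\ne0$, we have $\alpha_j(v)=\alpha_j(u_i)$ for every slot $j$ in $\omega$. Hence $z[u_i]=v$ for every letter $z$ of the run. If the run crossed a boundary of block $i$, a factor of $F_4$ would vanish. So the run lies within block $i$. After retraction, its letters share the $h$ members $(S\setminus\{v\})\cup\{u_i\}$. The retracted block is forbidden, and $F_1=0$.

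*Case 2: no element of $S$ is marked anywhere in the run.* Then $h<R$. As there are at most $g$ blocks, some block $i$ contains at least $c_h/g=c_{h+1}$ consecutive letters of the run. After retraction, these share the $h+1$ members $S\cup\{u_i\}$. Again $F_1=0$.

Both cases contradict $f(\omega)\ne0$. ∎

*Proof of Proposition 3.5.* Expand $\prod_i(1+b_i)-1$ into words, and label each letter with the view $u_i$ of the factor $b_i$ from which it comes. Only words of length $d$ contribute to $f$.

If a letter with label $u'\ne u_i$ lies in block $i$, then $F_3=0$ by Lemma 4.3. A contributing term therefore has the label sequence $u_1^{d_1}\cdots u_\ell^{d_\ell}$. This sequence has $\ell$ maximal constant segments. Hence the term uses all $\ell$ factors and takes exactly $d_i$ letters from $b_i$.

On such a word, every marked member of block $i$ equals $u_i$. Retraction changes nothing, and $F_2=F_3=F_4=1$. Consequently,
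$$f\Big(\prod_{i=1}^{\ell}(1+b_i)-1\Big)=f(x_1\cdots x_\ell)=\prod_{i=1}^{\ell}f_i(x_i)\ne0.$$
Since $f$ is a test, the product differs from 1 in $A$. This proves (R2). The other assertions were shown in Section 4.1. ∎

## 5 The Counting and Sampling Assumptions

### 5.1 Finite Lists of Forbidden Subgraphs

Our lower bound survives even if both assumptions are granted for free.

**Corollary 5.1.** *In case (b) of Theorem 2.1, suppose that a randomised polynomial time decoder has oracle access to both assumptions and attains a constant ratio with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We follow Adleman (1978). Run the decoder $N^2$ times and keep the best feasible output. On any input, this fails with probability at most $3^{-N^2}$. The distribution of the samples does not depend on the weights. Hence one fixed choice of coins and samples succeeds on all of the fewer than $2^{N^2}$ weight vectors in $\{0,1\}^\Sigma$. This choice, together with the counts, is advice of polynomial length. ∎

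### 5.2 Arbitrary Hereditary Properties

Now let $\mathcal Y$ be any hereditary space on $[N]$, accessible only through a membership test and a uniform sampler for $\mathcal Y$. The algorithm below balances sparse subgraphs against a random solution, as Nagarajan and Sviridenko (2009) do for quadratic assignment. The lower bound hides a random structure from the oracle, as in Svitkina and Fleischer (2011).

**Theorem 5.2.** *There is a polynomial time decoder that attains ratio $O(N^{2/3}\log^{1/3}N)$ with high probability. Conversely, any decoder that makes at most $2^{N^{2/3}}$ oracle calls has, for some $\mathcal Y$ and $w$, ratio $\Omega(N^{2/3}/\log N)$ with probability $1-o(1)$.*

*Proof. Upper bound.* Suppose that $\mathrm{OPT}>0$ and that an optimal graph has $m$ edges. At most $2\sqrt m$ of its vertices have degree at least $\sqrt m$. After removing their stars, the remaining edges split into at most $2\sqrt m$ matchings. The star-and-matching routine therefore has ratio $4\sqrt m$.

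By symmetry, a uniform sample contains every edge with the same probability $p$. The sample is non-empty with probability at least $1/2$, so $p\ge1/(2|\Sigma|)$. Heredity and subadditivity of entropy give
$$m\le\log|\mathcal Y|\le|\Sigma|\,p\log(e/p),$$
whence $p=\Omega(m/(N^2\log N))$.

The positive edges of a sample form a feasible graph. Its weight is at most OPT and has expectation at least $p\,\mathrm{OPT}$. It thus reaches $p\,\mathrm{OPT}/2$ with probability at least $p/2$. Taking the best of $N^3$ such graphs and the output of the routine gives, with high probability, ratio
$$O\big(\min\{\sqrt m,\ N^2\log N/m\}\big)=O(N^{2/3}\log^{1/3}N).$$

*Lower bound.* Let $N$ be large, $s=\lceil N^{2/3}\rceil$ and $b=\lceil2s\log N\rceil$. Let $\mathcal Y_0$ consist of the graphs in which every set of $s$ vertices spans at most $b$ edges.

A random graph with edge probability $5s^2/N^2$ has at least $2s^2$ edges with high probability. A fixed set of $s$ vertices spans at most $3s$ edges in expectation. By Chernoff's bound, it spans more than $b$ with probability at most $2^{-b}\le N^{-2s}$. Hence $\mathcal Y_0$ contains a graph with $2s^2$ edges, and $|\mathcal Y_0|\ge2^{2s^2}$.

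Let $H$ be a uniformly random graph on $[s]$. Form $\mathcal Y$ by adding to $\mathcal Y_0$ all copies of subgraphs of $H$. At most $N^s2^{s^2/2}\le2^{s^2}$ graphs are added, so the uniform distributions on $\mathcal Y$ and $\mathcal Y_0$ differ by at most $2^{-s^2}$ in total variation. A fixed graph outside $\mathcal Y_0$ has more than $b$ edges, so it belongs to $\mathcal Y$ with probability at most $s^s2^{-b}\le N^{-s}$.

Let $w$ be the indicator of the pairs within $[s]$. When the decoder runs with the oracles for $\mathcal Y_0$, its queries and output are independent of $H$. Couple this run with the run for $\mathcal Y$. By a union bound over at most $2^s$ calls, with probability $1-o(1)$ the runs coincide and the output is not in $\mathcal Y\setminus\mathcal Y_0$. A feasible output then has weight at most $b$.

On the other hand, $\mathrm{OPT}\ge|H|\ge s^2/5$ with probability $1-o(1)$. Averaging over $H$ gives a space on which the ratio is at least $s^2/(5b)$ with probability $1-o(1)$. ∎

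## 6 Conclusions

Assuming P ≠ NP, the guarantee of Vembu (2009) can be improved to a constant for a finite list of forbidden subgraphs exactly when the list contains a forest or no bipartite graph. For general hereditary properties, a sampler improves the ratio from $|\Sigma|/\log|\Sigma|$ to about $|\Sigma|^{1/3}$, and no further.

Two questions remain open. First, the exponent $c$ in Theorem 2.1(b) is small and depends on the family. Realisations of polynomial size for the systems in (P2), for every $g$, would extend part (c) to all the hard families. Second, Theorem 3.1 covers every property that lies between high girth and $K_{t,t}$-freeness, but it does not classify all infinite lists.
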